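# A Reweighting Proof of the Inevitability of the Rashomon Effect

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *Rashomon set* of a learning task consists of the models whose expected loss is at most ϵ. Monteiro Paes, Cruz, Calmon, and Diaz proved that, with finite test data, no test can reliably rank two members of a narrow Rashomon set, whereas a wide one contains a pair that can be ranked. Their proof passes through total variation, Kullback–Leibler divergence, and Hellinger distance. We derive both halves of their theorem from one identity: once the data are suitably reweighted, every test is right exactly half of the time. A weight built from a harmonic mean gives the impossibility half, and one built from a geometric mean gives the other. The proof is self-contained, uses no divergences, and never identifies an optimal test. It also sharpens both of the original error bounds.**

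## I. Introduction

Very different models often predict about equally well. Breiman called this the *Rashomon effect* [1]. Monteiro Paes *et al.* [2] showed that finite test data are enough to force it. Their main theorem [2, Theorem 1] gives one condition under which no test can reliably tell which of two good classifiers is better, and another under which some pair can be told apart.

This paper asks: "*How little is needed to prove that theorem?*" The proof in [2] expresses the optimal error through total variation. It then bounds total variation from above by the Bretagnolle–Huber inequality [3] and from below by the Hellinger distance. Finally, it tensorizes two divergences and estimates each in its own lemma. We replace this chain by a sum whose terms cancel in pairs (Lemma 1). The only general inequalities we use are $(\mathbb{E}U)^2\le\mathbb{E}[U^2]$ and the weighted AM–GM inequality for two numbers.

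**Related work.** We know of no proof of the theorem published after [2]. The shortest route we know in the classical literature uses the two-sided Bhattacharyya bound of Kailath [4]. It writes the optimal error as a sum of minima of likelihoods, compares that sum with the Bhattacharyya coefficient in both directions, and reaches the Kullback–Leibler divergence by Jensen's inequality (see [5, Ch. 2]). Our lower bound uses none of these three quantities.

Our ingredients have precedents. The geometric weight is the Bhattacharyya–Chernoff tilt [4], [6], so our upper bound is classical. Kaufmann *et al.* [7] give a version for two Bernoulli samples. Bounding an error by the second moment of a change of measure goes back to Hammersley [8] and to Chapman and Robbins [9], and Guntuboyina [10] develops testing bounds with an arbitrary reference measure. Our lower bound can also be deduced from the strong data-processing results of Polyanskiy and Wu [11, Theorem 3 and Corollary 6], which build on work of Evans and Schulman. Our contribution is the direct argument, in which the harmonic mean makes the first two moments of the weight coincide. No cited result is used in the proofs.

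### A. Setup & notation

Let $\mathcal{H}$ be a class of classifiers, and let $L(h)=\Pr(h(X)\ne Y)$ be the expected 0-1 loss of $h\in\mathcal{H}$. As in [2], two models $h_1,h_2$ are scored on separate halves of an i.i.d. sample $(X_i,Y_i)_{i=1}^{2n}$. The observation is $\mathbf{Z}=(Z_1,\dots,Z_n)$, where *round* $i$ reports

$$Z_i=\big(\mathbb{1}\{h_1(X_i)\ne Y_i\},\ \mathbb{1}\{h_2(X_{n+i})\ne Y_{n+i}\}\big).$$

**Definition 1** (Rashomon set [2])**.** For $\epsilon>0$, let $\mathcal{R}(\epsilon)\triangleq\{h\in\mathcal{H}:L(h)\le\epsilon\}$.

We write $p\le q$ for the losses of $h_1$ and $h_2$ in increasing order, and set

$$a\triangleq q(1-p),\qquad b\triangleq p(1-q),\qquad \eta\triangleq\frac{(a-b)^2}{a+b}.$$

In a given round, $a$ is the probability that only the worse model errs, and $b$ is the probability that only the better one does. Note that $a-b=q-p$.

### B. Overview of Main Results

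Sections II–IV state the results, and Appendix A contains all the proofs. The **main contributions** are:

- We obtain lower and upper bounds on the probability of error from a single identity. Both depend only on $n$ and $\eta$ (Proposition 1).
- We deduce the main theorem of [2] with its original constants (Theorem 1). Its second half needs an assumption that is implicit in [2], which we state and weaken.
- As a by-product, we give a closed-form choice of the Rashomon parameter $\epsilon$ (Corollary 1).

## II. Classifier comparison via reweighting

The task is to decide which model has the smaller loss. We use the two laws specified in [2, Appendix A].

**Definition 2** (Comparison test [2])**.** The rounds are i.i.d., with

$$H_0:\ Z_i\sim\mathrm{Ber}(p)\otimes\mathrm{Ber}(q)\qquad\text{vs}\qquad H_1:\ Z_i\sim\mathrm{Ber}(q)\otimes\mathrm{Ber}(p).$$

A test $\psi$ maps $\mathbf{Z}$ to $\{0,1\}$, and

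$$P_{\mathrm{error}}(\psi)\triangleq\tfrac12\big[\Pr(\psi(\mathbf{Z})=1\mid H_0)+\Pr(\psi(\mathbf{Z})=0\mid H_1)\big].$$

**Definition 3** (α-testing indistinguishable [2])**.** Let $\alpha\in(0,1/2)$. Two models are *α-testing distinguishable* if some test has $P_{\mathrm{error}}(\psi)<\alpha$. Otherwise they are *α-testing indistinguishable*.

Let $\psi^*$ be the test that outputs $1$ exactly when $h_1$ makes more mistakes than $h_2$.

**Proposition 1** (Error bounds)**.** *Let $0<p\le q<1$. Every test $\psi$ satisfies*

$$\big(1-2P_{\mathrm{error}}(\psi)\big)^2\le 1-(1-\eta)^n, \tag{1}$$

*and the test $\psi^*$ satisfies*

$$2P_{\mathrm{error}}(\psi^*)\le(1-\eta/2)^n. \tag{2}$$

*Remark 1.* For a fixed test, $P_{\mathrm{error}}$ is a polynomial in $(p,q)$. Both bounds therefore extend by continuity to $0\le p<q\le1$. In particular, (1) remains informative when one model has zero loss, where the Kullback–Leibler bound is vacuous.

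## III. Rashomon effect inevitability

Estimating $\eta$ over the Rashomon set turns Proposition 1 into the main theorem of [2].

**Theorem 1** (Inevitability of the Rashomon effect)**.** *Let $0<\epsilon_0\le\epsilon<1$ and $\alpha\in(0,1/2)$. Suppose that $L(h)\ge\epsilon_0$ for every $h\in\mathcal{R}(\epsilon)$.*

1) *Every pair of models in $\mathcal{R}(\epsilon)$ is α-testing indistinguishable if*

$$(\epsilon-\epsilon_0)\log\frac{\epsilon(1-\epsilon_0)}{\epsilon_0(1-\epsilon)}\le\frac1n\log\frac{1}{1-(1-2\alpha)^2}. \tag{3}$$

2) *Suppose that*

$$\frac{(\epsilon-\epsilon_0)^2}{(1-\epsilon_0)\epsilon}\ge 8\big(1-(2\alpha)^{1/n}\big). \tag{4}$$

*If the losses $\epsilon_0$ and $\epsilon$ are attained in $\mathcal{H}$, then $\mathcal{R}(\epsilon)$ contains an α-testing distinguishable pair. More generally, with or without attainment, any two models in $\mathcal{R}(\epsilon)$ whose losses differ by at least $(\epsilon-\epsilon_0)/\sqrt2$ form such a pair.*

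*Remark 2.* The statement in [2] does not mention attainment, but its proof selects models with losses exactly $\epsilon_0$ and $\epsilon$. Some assumption of this kind is necessary. Fix $\epsilon_0<\epsilon$ and take $n$ large enough for (4). Let $\mathcal{H}$ consist of two models with losses $\epsilon_0$ and $\epsilon_0+t$. As $t\to0$ we have $\eta\to0$, so by (1) no pair is distinguishable when $t$ is small.

*Remark 3.* The restrictions $\epsilon_0>0$ and $\epsilon<1$ keep the left side of (3) finite. By Remark 1, the proof of part 2 also covers $\epsilon_0=0$ and $\epsilon=1$.

## IV. Rashomon parameter selection

Condition (3) is transcendental in $\epsilon$. Using (1) directly leads to a quadratic condition instead.

**Corollary 1.** *In the setting of Theorem 1, let $c=1-(4\alpha(1-\alpha))^{1/n}$ and $u=c(1/2-\epsilon_0)$. Every pair of models in $\mathcal{R}(\epsilon)$ is α-testing indistinguishable if*

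$$\epsilon\le\epsilon_0+u+\sqrt{u^2+2c\,\epsilon_0(1-\epsilon_0)}. \tag{5}$$

*Moreover, (3) implies (5).*

## V. Concluding Remarks and Limitations

The two hypotheses differ only by an exchange of the probabilities $a$ and $b$. Replacing both by a common value $m$ removes that difference, and each half of the theorem comes from one choice of $m$.

The classical inequalities behind [2] have short proofs of their own. The saving is therefore mainly in the number of concepts and intermediate results, with one cancellation doing the work of three divergences and the comparisons between them.

Like the original theorem, ours concerns the 0-1 loss with separate test samples for the two models. We do not revisit the confidence-interval results of [2], which are independent of its main theorem.

## Appendix A: Indistinguishability by reweighting

Let $0<p\le q<1$. Draw $J$ uniformly from $\{0,1\}$, and then draw $\mathbf{Z}$ under $H_J$. Given a test $\psi$, put $\sigma=1$ if $\psi(\mathbf{Z})=J$ and $\sigma=-1$ otherwise, so that

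$$\mathbb{E}\sigma=1-2P_{\mathrm{error}}(\psi).$$

Let $A$ count the rounds in which only the worse model errs, that is, $Z_i=(J,1-J)$. Let $B$ count those in which only the better one errs, that is, $Z_i=(1-J,J)$. Under either hypothesis, these two outcomes have probabilities $a$ and $b$.

**Lemma 1.** *For $m>0$, let $W=(m/a)^A(m/b)^B$. Then $\mathbb{E}[\sigma W]=0$ for every test, and*

$$\mathbb{E}W=(1-a-b+2m)^n,\qquad \mathbb{E}[W^2]=\Big(1-a-b+\frac{m^2}{a}+\frac{m^2}{b}\Big)^n.$$

*Proof.* Fix an outcome $\mathbf{z}$. The probability $\Pr(\mathbf{Z}=\mathbf{z}\mid J=j)$ is $a^Ab^B$ times a factor $pq$ or $(1-p)(1-q)$ for each tied round. Multiplying by $W$ turns $a^Ab^B$ into $m^{A+B}$. Since $A+B$ is the number of untied rounds, the result does not depend on $j$. But $\sigma$ has opposite signs at $j=0$ and $j=1$, so the two contributions of $\mathbf{z}$ to $\mathbb{E}[\sigma W]$ cancel.

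Given $J$, the weight $W$ is a product of $n$ independent factors, equal to $m/a$, $m/b$, and $1$ with probabilities $a$, $b$, and $1-a-b$. This gives both moments. □

### A. Proof of Proposition 1

*Proof.* For (1), take the harmonic mean $m=2ab/(a+b)$. Then $m^2/a+m^2/b=2m=a+b-\eta$, so $\mathbb{E}[W^2]=\mathbb{E}W=(1-\eta)^n$. Since $\mathbb{E}[\sigma W]=0$ and $\sigma^2=1$,

$$(\mathbb{E}\sigma)^2=\big(\mathbb{E}[\sigma(1-W)]\big)^2\le\mathbb{E}\big[(1-W)^2\big]=1-(1-\eta)^n.$$

For (2), take the geometric mean $m=\sqrt{ab}$, so that $W=(a/b)^{(B-A)/2}$. The test $\psi^*$ can be wrong only if $B\ge A$, and then $W\ge1$. Hence

$$2P_{\mathrm{error}}(\psi^*)=\mathbb{E}[1-\sigma]\le\mathbb{E}[(1-\sigma)W]=\mathbb{E}W=\big(1-(\sqrt a-\sqrt b)^2\big)^n.$$

Finally, $(\sqrt a-\sqrt b)^2=(a-b)^2/(a+b+2\sqrt{ab})\ge\eta/2$. □

### B. Proof of Theorem 1

*Proof.* Put

$$\Delta=\epsilon-\epsilon_0,\qquad \theta=\frac{\epsilon_0(1-\epsilon)}{\epsilon(1-\epsilon_0)}.$$

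Any pair in $\mathcal{R}(\epsilon)$ has $\epsilon_0\le p\le q\le\epsilon$. Therefore $a-b\le\Delta$, $a\le\epsilon(1-\epsilon_0)$, and $\theta\le b/a\le1$.

*Part 1.* We have $\eta\le(a-b)(1-b/a)\le\Delta(1-\theta)$. By the weighted AM–GM inequality,

$$1-\eta\ge(1-\Delta)+\Delta\theta\ge\theta^{\Delta}. \tag{6}$$

Condition (3) says that $\theta^{n\Delta}\ge1-(1-2\alpha)^2$. So (1) gives $(1-2P_{\mathrm{error}}(\psi))^2\le(1-2\alpha)^2$, and thus $P_{\mathrm{error}}(\psi)\ge\alpha$ for every $\psi$.

*Part 2.* Condition (4) forces $\Delta>0$. If $q-p\ge\Delta/\sqrt2$, then $b<a$, and

$$\frac\eta2>\frac{(q-p)^2}{4a}\ge\frac{\Delta^2}{8\epsilon(1-\epsilon_0)}\ge1-(2\alpha)^{1/n}.$$

So (2) gives $P_{\mathrm{error}}(\psi^*)<\alpha$. Models with losses $\epsilon_0$ and $\epsilon$ are the case $q-p=\Delta$. □

The same estimates recover [2, Proposition 1]. Its lower bound follows from (1) and (6). Its upper bound, with the constant $8$ improved to $4$, follows from (2) and $a+b\le2\epsilon(1-\epsilon_0)$.

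### C. Proof of Corollary 1

*Proof.* With $\Delta$ and $\theta$ as above, every pair in $\mathcal{R}(\epsilon)$ satisfies

$$\eta=(a-b)\,\frac{1-b/a}{1+b/a}\le\Delta\,\frac{1-\theta}{1+\theta}=\frac{\Delta^2}{2\epsilon_0(1-\epsilon_0)+(1-2\epsilon_0)\Delta}\triangleq\bar\eta.$$

By (1), it suffices that $\bar\eta\le c$. This reads $\Delta^2-2u\Delta-2c\,\epsilon_0(1-\epsilon_0)\le0$, which for $\Delta\ge0$ is equivalent to (5). If (3) holds, then $\bar\eta\le\Delta(1-\theta)\le1-\theta^\Delta\le c$, so (5) holds as well. □
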